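# Characterizing Belief Evolution for Nondeterministic Actions and Conflicting Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hunter and Delgrande characterized belief evolution by a shifted total pre-order, for deterministic actions followed by a single observation. We prove a representation theorem for sequences of any length, in which observations may conflict and actions may be nondeterministic. It applies to every finite transition system with at least three states, a null action, and actions that are executable everywhere. Nine postulates on final belief states hold exactly when the operator is skeptical belief evolution, for some faithful rankings and some total pre-order of reliability on the positions in the sequence. These orderings are uniquely determined by the operator. The same operators are obtained by shifting a family of rankings on states. A single ordering cannot replace this family in general: with $N$ states and $k$ reliability classes, all infinite, the worst-case memory required is $(k+1)^{\Theta(N)}$ bits.

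## 1. Introduction

We study an agent that starts with a belief state $\kappa$ and then alternately acts and observes, producing a sequence

$$A_1,\alpha_1,\ldots,A_n,\alpha_n.$$

Hunter and Delgrande (2011) proposed *belief evolution* for this setting. The agent discards observations, guided by their reliability, until the rest fit the actions. It revises its initial beliefs by what the remaining observations say about the initial state, and then it carries the result forward.

Their representation theorem (Propositions 8 and 9) identifies this process with shifting a total pre-order along the actions. It covers deterministic actions and one observation. They point out that it does not extend directly to several observations, because they have no axioms for reliability. In this paper we supply such axioms, and we remove both restrictions.

### 1.1 Contributions to Existing Research

The main contribution is Theorem 1, which characterizes belief evolution for any number of observations on finite systems with at least three states. Reliability is attached to positions in the sequence. It may be any total pre-order, and ties are treated skeptically. The postulates mention only the transition system and the final belief states that the operator returns. In particular, the reliability ordering is derived from the operator.

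The treatment of nondeterminism is a second contribution. A final belief state does not show which observations were kept or which outcomes the actions had. We show that one postulate nevertheless eliminates a nondeterministic action exactly, even in the presence of ties. The argument also yields a shifting operation on families of rankings.

Third, we determine the limits of the original form of the theorem. Minimizing over the latest observation describes every step exactly when reliability is recency (Proposition 5). With ties and nondeterminism, no single relation on states holds enough information in general, and our families have optimal worst-case size up to a constant factor in the exponent (Theorem 2).

## 2. Preliminaries

### 2.1 Motivating Example

We vary the litmus paper problem used by Hunter and Delgrande. A beaker holds an acid or a base, and a strip of paper is white, red or blue. Dipping white paper may turn it red in an acid and blue in a base. The paper may also miss the liquid and stay white. Coloured paper never changes.

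The agent believes that the paper is white and the liquid is a base. After one dip, it receives a report that the paper is red, and then a report that it is white.

Exactly one initial state can lead to red paper and can also lead to white paper: white paper with an acid. Intersecting the pre-images of the reports would therefore convince the agent that the liquid is an acid. This is wrong if the second report is the more reliable. The reports contradict each other, but their pre-images do not, so conflicts must be detected on whole runs.

### 2.2 Transition Systems and World Views

Fix a finite set $S$ of $N\ge 3$ states and a set of actions. Each action $A$ assigns to each state $s$ a non-empty set $A(s)$ of outcomes. There is a *null action* $\lambda$, with $\lambda(s)=\{s\}$. We write $X\diamond A=\bigcup_{s\in X}A(s)$. A *selection* for $A$ is a function $f:S\to S$ with $f(s)\in A(s)$ for all $s$. An action is *deterministic* if it has only one selection.

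A *belief state* is a non-empty subset of $S$. An *observation* is any subset of $S$, and $S$ itself is the *null observation*. A *world view* is a finite sequence $W=\langle A_1,\alpha_1,\ldots,A_n,\alpha_n\rangle$. Its indices are called *positions*, and $U\cdot V$ denotes concatenation.

**Definition 1** *A combined belief change operator assigns a belief state $\kappa\circ W$ to each belief state $\kappa$ and world view $W$, in such a way that appending $\langle\lambda,S\rangle$ to $W$ does not change the result.*

A world view is *static* if all its actions are null. We then write it as $\langle\alpha_1,\ldots,\alpha_n\rangle$ and use the following notation.

- $W[i:=\beta]$ is $W$ with $\alpha_i$ replaced by $\beta$, and $W-i$ is $W[i:=S]$.
- $W\cap X$ is $\langle\alpha_1\cap X,\ldots,\alpha_n\cap X\rangle$.
- For disjoint finite sets of positions $P$ and $Q$, the view $\langle P:s,\,Q:t\rangle$ has $\{s\}$ on $P$, $\{t\}$ on $Q$, and $S$ elsewhere. The views $\langle i:s,\,j:t\rangle$ and $\langle i:s,\,j:t,\,l:u\rangle$ are defined likewise. In this notation the positions are always distinct, and so are the states.

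### 2.3 Belief Revision

In terms of sets of states, a function $\alpha\mapsto\kappa*\alpha$ on non-empty observations is an *AGM revision* of $\kappa$ (Alchourrón, Gärdenfors, & Makinson, 1985) if:

- $\emptyset\ne\kappa*\alpha\subseteq\alpha$ and $\kappa*S=\kappa$;
- $\kappa*(\alpha\cap\beta)=(\kappa*\alpha)\cap\beta$ whenever the right side is non-empty.

A *faithful ranking* for $\kappa$ is a total pre-order $\le_\kappa$ on $S$ whose set of minimal elements is $\kappa$. Note that $\le_S$ ranks all states equally.

**Proposition 1** (Katsuno & Mendelzon, 1991) *A function is an AGM revision of $\kappa$ if and only if it has the form $\alpha\mapsto\min(\alpha,\le_\kappa)$ for a faithful ranking $\le_\kappa$.*

For a deterministic action $A$, let $\alpha^{-1}(A)$ be the pre-image of $\alpha$. Hunter and Delgrande's postulates I1 and I2 say, for a given revision $*$, that

$$\kappa\circ\langle A,\alpha\rangle=\begin{cases}(\kappa*\alpha^{-1}(A))\diamond A&\text{if }\alpha^{-1}(A)\neq\emptyset,\\ \kappa\diamond A&\text{otherwise.}\end{cases}\tag{1}$$

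Their theorem identifies the first line with minimization over $\alpha$ in a faithful ranking shifted along $A$. We understand the shift as comparing two reachable states by their *least* predecessors. This reading of their Definition 14 is needed when $A$ merges states.

## 3. Postulates for Sequences of Actions and Observations

### 3.1 Interaction Between Observations

The first eight postulates concern static world views $W=\langle\alpha_1,\ldots,\alpha_n\rangle$.

**E1.** The function $\alpha\mapsto\kappa\circ\langle\alpha\rangle$, for $\alpha\ne\emptyset$, is an AGM revision of $\kappa$.

**E2.** If $\bigcap_i\alpha_i\neq\emptyset$, then $\kappa\circ W\subseteq\bigcap_i\alpha_i$.

**E3.** $\kappa\circ W[i:=\emptyset]=\kappa\circ(W-i)$.

**E4.** $(\kappa\circ W)\cap\beta\subseteq\kappa\circ W[i:=\alpha_i\cap\beta]$.

**E5.** $(\kappa\circ(W\cap X))\cap(\kappa\circ(W\cap Y))\subseteq\kappa\circ(W\cap(X\cup Y))$.

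**E6.** If $i\ne j$ and $\alpha_i=\alpha_j$, then $\kappa\circ W$ equals $\kappa\circ(W-i)$ or $\kappa\circ(W-j)$.

**E7.** If $V=\langle i:s,\,j:t,\,l:u\rangle$ and $\kappa\circ V\ne\{u\}$, then $\kappa\circ(V-l)\subseteq\kappa\circ V$.

**E8.** For fixed $i,j$, if $\kappa\circ\langle i:s,\,j:t\rangle=\{s\}$ holds for some $\kappa,s,t$, then it holds for all $\kappa,s,t$.

By E2, compatible observations are accepted, and by E3 an impossible one is ignored. E4 applies the seventh AGM postulate at each position. E5 says that a state which survives under each of two restrictions survives under their union.

The next three postulates govern conflicts. By E6, two identical reports achieve no more than one of them alone. By E7, a third rival report that does not win outright eliminates neither of the others. By E8, whether one position overrules another depends neither on what is reported nor on the initial beliefs.

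### 3.2 Interaction Between Actions and Observations

Let $W$ be a non-static world view of length $n$, and let $A=A_m$ be its last non-null action. We define two kinds of simpler view.

- For a selection $f$ for $A$, the view $W^f$ is obtained by replacing $A_m$ with $\lambda$, and $\alpha_j$ with $f^{-1}(\alpha_j)$ for every $j\ge m$.
- For a state $s$, the static view $W_s$ has null observations before position $m$, and $\alpha_j\cap A(s)$ at each position $j$ with $m\le j\le n$.

**E9.** $t\in\kappa\circ W$ if and only if there is a state $s$ with $t\in A(s)$ such that

1. $t\in S\circ W_s$, and
2. $s\in\kappa\circ W^f$ for every selection $f$ for $A$ with $f(s)=t$.

The first condition says that an agent with no prior opinion would keep $t$ among the outcomes of $A$ in $s$. The second says that $s$, once assigned the outcome $t$, remains possible whatever outcomes the other states are assigned.

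If $A$ is deterministic, the first condition follows from E1–E3, and E9 becomes $\kappa\circ W=(\kappa\circ W^f)\diamond A$. For $n=1$, this equation together with E1 and E3 gives (1).

## 4. Belief Evolution

### 4.1 Repairs

A *reliability ordering* is a total pre-order on the positive integers. As the domain is countable, it can be represented by real weights $w(i)>1$, with larger weights for more reliable positions. Only the order of the weights matters.

A *run* of $W$ is a sequence $\rho=(\rho_0,\ldots,\rho_n)$ with $\rho_i\in A_i(\rho_{i-1})$ for $1\le i\le n$. Put

$$\mathrm{Sat}(\rho)=\{i\mid 1\le i\le n,\ \rho_i\in\alpha_i\}.$$

For a set $J$ of positions, let $\mathrm{init}(J)=\{\rho_0\mid J\subseteq\mathrm{Sat}(\rho)\}$. We call $J$ *consistent* if $\mathrm{init}(J)\neq\emptyset$.

Write $K\succ J$ if some $i\in K\setminus J$ has $w(i)>w(j)$ for all $j\in J\setminus K$. A *repair* is a consistent $J$ such that no consistent $K$ has $K\succ J$. Repairs exist. Indeed, if we count the members of each weight, starting from the highest, then $K\succ J$ gives $K$ the lexicographically larger vector.

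**Definition 2** *Given a faithful ranking $\le_\kappa$ for each $\kappa$ and one reliability ordering, the associated belief evolution operator is*

$$\kappa\circ W=\bigcup_{J\text{ a repair}}\{\rho_n\mid J\subseteq\mathrm{Sat}(\rho),\ \rho_0\in\min(\mathrm{init}(J),\le_\kappa)\}.$$

Two facts about $\succ$ are immediate:

$$K\supsetneq J\ \Rightarrow\ K\succ J,\qquad\qquad K'\supseteq K\succ J\ \Rightarrow\ K'\succ J.\tag{2}$$

Thus the repairs are the $\succ$-maximal members among the inclusion-maximal consistent sets, as in Hunter and Delgrande's Definitions 8–10. For deterministic actions, $\mathrm{init}(J)$ is the intersection of the pre-images of the retained observations. In that case Definition 2 is the final belief state of their operator, with several repairs combined by the skeptical union of their Section 4.2.

**Example** In Section 2.1, suppose that states with white paper are initially more plausible than the others. If the second report is more reliable, the only repair is $\{2\}$, and the agent believes that the paper is white and the liquid is a base. If the first is more reliable, it believes that the paper is red and the liquid is an acid. If they are tied, it keeps both states.

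### 4.2 Margins

We now express the comparison of two runs by one number. On $\mathbb R\cup\{-\infty\}$, let $x\oplus y$ be the argument of larger absolute value, or $\min(x,y)$ if the absolute values agree. This is the fusion operation of Sugihara algebras (see Dunn, 1970).

The operation is associative and commutative, since it takes the maximum in a linear order: by absolute value, with $-c$ placed above $c$ for $c>0$. It has identity $0$, and $-\infty$ is absorbing. It is also *non-decreasing in each argument* for the usual order. To see this, fix $y$. If $y>0$, the map $x\mapsto x\oplus y$ sends the interval $(-y,y]$ to $y$ and fixes all other points. If $y<0$, it sends the interval $[y,-y]$ to $y$ and fixes all other points.

Let $p(t,s)=1$ if $t<_\kappa s$, and $p(t,s)=0$ otherwise. Let

$$e_i(t,s)=\begin{cases}w(i)&\text{if }t\in\alpha_i,\ s\notin\alpha_i,\\-w(i)&\text{if }t\notin\alpha_i,\ s\in\alpha_i,\\0&\text{otherwise.}\end{cases}$$

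The *margin* of a run $\sigma$ over a run $\rho$ is

$$\delta(\sigma,\rho)=p(\sigma_0,\rho_0)\oplus e_1(\sigma_1,\rho_1)\oplus\cdots\oplus e_n(\sigma_n,\rho_n).$$

We say that $\sigma$ *beats* $\rho$ if this margin is positive.

**Lemma 1** *For a belief evolution operator, $\kappa\circ W$ is the set of final states of unbeaten runs.*

**Proof** Suppose $\mathrm{Sat}(\sigma)\ne\mathrm{Sat}(\rho)$. Since all weights exceed $1$, the margin is positive exactly when the largest weight in the symmetric difference occurs only on the side of $\sigma$. This means $\mathrm{Sat}(\sigma)\succ\mathrm{Sat}(\rho)$. If the two sets are equal, the margin is positive exactly when $\sigma_0<_\kappa\rho_0$.

By (2), no run beats $\rho$ in the first way if and only if $\mathrm{Sat}(\rho)$ is a repair. Also by (2), a repair contained in $\mathrm{Sat}(\sigma)$ equals $\mathrm{Sat}(\sigma)$. So $\rho$ is unbeaten exactly when $J=\mathrm{Sat}(\rho)$ is a repair and $\rho_0$ is minimal in $\mathrm{init}(J)$. These are the runs in Definition 2. $\square$

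Appending $\langle\lambda,S\rangle$ adds a zero term to each margin, so belief evolution operators meet Definition 1.

## 5. Characterizing Belief Evolution Through Rankings on States

### 5.1 Translations on Families of Rankings

An *anchored ranking* is a pair $(s,d)$ with $s\in S$ and $d:S\to\mathbb R\cup\{-\infty\}$. Informally, $s$ is the end of a candidate run, and $d$ ranks the states by the strength of the best challenge that ends there.

**Definition 3** *The shift of $d$ along $A$ is*

$$(d\diamond A)(t')=\max\{d(t)\mid t'\in A(t)\},$$

*where $\max\emptyset=-\infty$. Given faithful rankings, a reliability ordering, $\kappa$ and $W$, put*

$$\begin{aligned}\mathcal E_0&=\{(s,\ p(\cdot,s))\mid s\in S\},\\ \mathcal E_i&=\{(s',\ (d\diamond A_i)\oplus e_i(\cdot,s'))\mid(s,d)\in\mathcal E_{i-1},\ s'\in A_i(s)\},\end{aligned}$$

*with $\oplus$ applied pointwise. The associated shifting operator returns the states $s$ such that some $(s,d)\in\mathcal E_n$ has $d\le0$ everywhere.*

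**Theorem 1** *Let $\circ$ be a combined belief change operator on a finite transition system with at least three states, a null action, and everywhere executable actions. The following are equivalent.*

1. *$\circ$ satisfies E1–E9.*
2. *$\circ$ is the belief evolution operator for some faithful rankings and some reliability ordering on positions.*
3. *$\circ$ is the shifting operator for some faithful rankings and some reliability ordering on positions.*

*The rankings and the reliability ordering are unique, and they are the same in statements 2 and 3.*

The proof occupies Propositions 2–4.

**Proposition 2** *The shifting operator and the belief evolution operator defined by the same orderings coincide.*

**Proof** For a run $\rho$ of the first $i$ steps, let $d_\rho(t)$ be the maximum of $\delta(\sigma,\rho)$ over the runs $\sigma$ of those steps that end in $t$. We claim that $\mathcal E_i$ consists of the pairs $(\rho_i,d_\rho)$.

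This holds for $i=0$. Let $\rho'$ extend a run $\rho$ of $i-1$ steps by $s'$. As $\oplus$ is non-decreasing and $-\infty$ is absorbing, $\oplus$ distributes over finite maxima. Hence

$$d_{\rho'}(t')=\max_{\sigma\,:\,t'\in A_i(\sigma_{i-1})}\big(\delta(\sigma,\rho)\oplus e_i(t',s')\big)=(d_\rho\diamond A_i)(t')\oplus e_i(t',s').$$

The claim follows by induction. A run $\rho$ is unbeaten exactly when $d_\rho\le0$, so Lemma 1 completes the proof. $\square$

We next check that the postulates are sound.

**Proposition 3** *Every belief evolution operator satisfies E1–E9.*

**Proof** In a static view the runs are constant, and we identify them with states. E1 and E2 follow from Definition 2. E3 holds because both $\emptyset$ and $S$ give $e_i=0$. Monotonicity of $\oplus$ gives the following property.

> (M) If $t$ beats $s$, it still does so when $\mathrm{Sat}(t)$ is enlarged and $\mathrm{Sat}(s)$ is reduced.

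For E4, let $s\in\beta$. Passing from $W[i:=\alpha_i\cap\beta]$ to $W$ preserves $\mathrm{Sat}(s)$ and can only enlarge the other sets. So if $s$ is beaten in the former view, it is beaten in $W$.

For E5, suppose $t$ beats $s$ in $W\cap(X\cup Y)$. In at least one of $W\cap X$ and $W\cap Y$, the set $\mathrm{Sat}(t)$ is unchanged. There $\mathrm{Sat}(s)$ is no larger, so $t$ beats $s$.

For E6, assume $w(i)\ge w(j)$. Then $e_i\oplus e_j=e_i$, so $W$ and $W-j$ have the same margins.

The views in E7 and E8 yield the states whose reporting positions have the largest weight. Both postulates follow.

It remains to prove E9. A run of $W$ is given by a pair $(\pi,t)$, where $\pi$ is a run of the first $m-1$ steps, $\hat\pi$ is its last state, and $t\in A(\hat\pi)$. A run of $W^f$ is given by $\pi$ alone. Put

$$b(t',t)=e_m(t',t)\oplus\cdots\oplus e_n(t',t).$$

The margins in $W$ and in $W^f$ are, respectively,

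$$\delta(\pi',\pi)\oplus b(t',t)\qquad\text{and}\qquad\delta(\pi',\pi)\oplus b(f(\hat\pi'),f(\hat\pi)).\tag{3}$$

Let $t\in A(s)$, and consider $W_s$ with initial belief state $S$, so that $p=0$. A state outside $A(s)$ has no positive term against $t$. A state $t'\in A(s)$ has margin $b(t',t)$. The first condition of E9 is therefore equivalent to

$$b(t',t)\le0\quad\text{for all }t'\in A(s).\tag{4}$$

Suppose $t\in\kappa\circ W$. Choose an unbeaten run $(\pi,t)$ and put $s=\hat\pi$. Comparison with the runs $(\pi,t')$ gives (4). If $f(s)=t$, then by (3) every margin against $\pi$ in $W^f$ is a margin against $(\pi,t)$ in $W$. So $\pi$ is unbeaten in $W^f$, and $s\in\kappa\circ W^f$.

Conversely, suppose $s$ and $t$ meet the conditions of E9. Different selections might leave different runs to $s$ unbeaten, so we construct one selection that is worst for all of them. Put $f(s)=t$. For $s'\ne s$, let $f(s')$ maximize $b(\cdot,t)$ over $A(s')$. By (4) and $b(t,t)=0$, the value $f(s)$ also maximizes $b(\cdot,t)$ over $A(s)$.

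Since $s\in\kappa\circ W^f$, some $\pi$ with $\hat\pi=s$ is unbeaten in $W^f$. For every run $(\pi',t')$ of $W$, monotonicity gives

$$\delta(\pi',\pi)\oplus b(t',t)\ \le\ \delta(\pi',\pi)\oplus b(f(\hat\pi'),t)\ \le\ 0.$$

Thus $(\pi,t)$ is unbeaten, and $t\in\kappa\circ W$. $\square$

For the other direction, we recover the orderings from the operator.

**Proposition 4** *Every operator satisfying E1–E9 is a belief evolution operator, for unique faithful rankings and a unique reliability ordering.*

**Proof** E1 and Proposition 1 supply the rankings $\le_\kappa$. Fix $\kappa$ and write $F(W)=\kappa\circ W$. All views in Steps 1–4 are static.

*Step 1: reduction to pairs of states.* We have

$$s\in F(W)\iff s\in F(W\cap\{s,t\})\text{ for every }t\ne s.\tag{5}$$

For the forward direction, apply E4 at each position. For the reverse direction, apply E5 repeatedly, using that the sets $\{s,t\}$ cover $S$.

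*Step 2: removal of observations that do not separate the pair.* Fix $s\ne t$. Call a view $V$ *simple* if each observation is one of $\{s\},\{t\},\{s,t\},S$, and at least one is $\{s\}$ or $\{s,t\}$. For $u\notin\{s,t\}$, the non-empty observations of $V\cap\{s,u\}$ have intersection $\{s\}$. So $F(V\cap\{s,u\})=\{s\}$ by E2 and E3. By (5), every simple view satisfies

$$s\in F(V)\iff s\in F(V\cap\{s,t\}).\tag{6}$$

Now take any $W$. After appending a null observation, we may assume $\alpha_n=S$. Put

$$P=\{i\mid s\in\alpha_i,\ t\notin\alpha_i\},\qquad Q=\{i\mid t\in\alpha_i,\ s\notin\alpha_i\}.$$

Let $D$ be the view of length $n$ with $\{s\}$ on $P$, $\{t\}$ on $Q$, and $\{s,t\}$ elsewhere. Replacing the empty observations of $W\cap\{s,t\}$ by $S$ gives a simple view $V$ with $V\cap\{s,t\}=D$. By E3 and (6), $s\in F(W\cap\{s,t\})$ if and only if $s\in F(D)$. It follows that

$$s\in F(W\cap\{s,t\})\iff\begin{cases}s\le_\kappa t&\text{if }P=Q=\emptyset,\\ Q=\emptyset&\text{if exactly one of }P,Q\text{ is empty},\\ s\in F(\langle P:s,\,Q:t\rangle)&\text{if neither is empty.}\end{cases}\tag{7}$$

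The first line comes from applying (6) to $\langle\{s,t\},S,\ldots,S\rangle$. The second comes from applying E2 to $D$. The third comes from applying (6) to $\langle P:s,\,Q:t\rangle$.

*Step 3: the reliability ordering.* By (5) and (7), $F(\langle i:s,\,j:t\rangle)\subseteq\{s,t\}$. For $i\neq j$, write $i\rhd j$ if this set is $\{s\}$, or equivalently if it omits $t$. By E8, the relation does not depend on $\kappa$, $s$ or $t$. It is asymmetric, since the set cannot equal both $\{s\}$ and $\{t\}$.

We claim that

$$i\rhd l\quad\Longrightarrow\quad i\rhd j\ \text{ or }\ j\rhd l.\tag{8}$$

This is trivial for $j\in\{i,l\}$. Otherwise, suppose it fails, and let $V=\langle i:s,\,j:t,\,l:u\rangle$.

Since $i\rhd l$, (5) and (7) give $u\notin F(V)$. Hence $F(V-l)\subseteq F(V)$ by E7. As $i\rhd j$ fails, $t\in F(V-l)$, and so $t\in F(V)$. Then $F(V)\ne\{s\}$, and E7 gives $F(V-i)\subseteq F(V)$. As $j\rhd l$ fails, $u\in F(V-i)$. So $u\in F(V)$, a contradiction.

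An asymmetric relation satisfying (8) is the strict part of a total pre-order. Choose weights with $w(i)>w(j)$ exactly when $i\rhd j$.

*Step 4: reduction to pairs of positions.* For non-empty disjoint $P,Q$, let $v(P,Q)$ be $1$ if $s\in F(\langle P:s,\,Q:t\rangle)$, and $0$ otherwise. Apply E4 with $\beta=\{s\}$. At a null position, it shows that adding a position to $P$ cannot decrease $v$. At a position of $Q$, together with E3, it shows that removing a position from $Q$ cannot decrease $v$.

Let $i,i'\in P$ be distinct. By E6, $v(P,Q)$ equals one of $v(P\setminus\{i\},Q)$ and $v(P\setminus\{i'\},Q)$. It is at least as large as both, so it is their maximum. The same argument for two members of $Q$ gives a minimum. By induction,

$$v(P,Q)=\max_{i\in P}\ \min_{j\in Q}\ v(\{i\},\{j\}).$$

So $v(P,Q)=1$ exactly when $\max_{i\in P}w(i)\ge\max_{j\in Q}w(j)$.

Each line of (7) now says that $t$ does not beat $s$. By (5) and Lemma 1, $\circ$ agrees on all static views with the belief evolution operator $\circ'$ given by the rankings $\le_\kappa$ and the weights $w$.

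*Step 5: actions.* Both $\circ$ and $\circ'$ satisfy E9, the latter by Proposition 3. The right side of E9 involves only views with fewer non-null actions than $W$. Induction on that number, simultaneously for all $\kappa$, gives $\circ=\circ'$.

Finally, in any representation, $s\le_\kappa t$ holds exactly when $s\in\kappa\circ\langle\{s,t\}\rangle$. Likewise $w(i)>w(j)$ holds exactly when $\kappa\circ\langle i:s,\,j:t\rangle=\{s\}$. This proves uniqueness. $\square$

Theorem 1 is now proved. A third state was needed only for (8). With two states E7 is vacuous, and the same proof works if (8) is postulated in its place.

### 5.2 Recency

Hunter and Delgrande's formula minimizes over the latest observation in a single ordering. We can say exactly when such a formula holds at every step.

**Proposition 5** *For a belief evolution operator, the following are equivalent.*

1. *The weights are strictly increasing with position.*
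2. *For all $\kappa$, $W$ and $A$, there is a total pre-order $\le$ on the set $R$ of states reachable by the actions of $W$ followed by $A$, such that*
$$\kappa\circ(W\cdot\langle A,\alpha\rangle)=\min(\alpha\cap R,\le)\quad\text{whenever }\alpha\cap R\ne\emptyset.$$

**Proof** Statement 2 gives $\kappa\circ\langle i:s,\,j:t\rangle=\{t\}$ for $i<j$, which implies statement 1.

Assume statement 1. Let $h_0(s)=|\{t\mid t<_\kappa s\}|$, and give a run $\rho$ the cost

$$h_0(\rho_0)+\sum_{i\notin\mathrm{Sat}(\rho)}2^iN.$$

The penalty $2^iN$ exceeds any cost incurred before position $i$. So one run beats another exactly when it is cheaper.

Let $W$ have length $n$, and let $h_n(s)$ be the least cost of a run of $W$ ending in $s$, or $+\infty$ if there is none. Order the states $t\in R$ by $\min\{h_n(s)\mid t\in A(s)\}$. If $\alpha$ meets $R$, the cheapest runs avoid the last penalty. Their final states are therefore the minimal elements of $\alpha\cap R$. $\square$

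For $n=0$, the ordering constructed here is the shifted faithful ranking. Reliability plays no role with one observation, so for deterministic $A$ we recover the original theorem.

### 5.3 The Need for Many Rankings

One might hope that some other method of updating a single ordering handles all reliability orderings. To rule this out, we allow arbitrary methods.

**Definition 4** *A summary for $\circ$ at $\kappa$ is a function $\mu$ on world views with the following property. If $U$ and $U'$ have equal length and $\mu(U)=\mu(U')$, then $\kappa\circ(U\cdot V)=\kappa\circ(U'\cdot V)$ for all $V$.*

Any structure that is updated step by step, and from which the current beliefs can be read, is a summary. The rules may depend on $\kappa$ and on the current position.

**Theorem 2** *Fix a reliability ordering with exactly $k$ equivalence classes, all infinite, and consider the belief evolution operators that use it.*

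1. *On every system with $N$ states and at every $\kappa$, there is a summary of at most $N(2k+3)^N$ bits.*
2. *Let $N\ge6$ and $M=\lfloor N/3\rfloor-1$. There is a system with $N$ states and one non-null action on which every summary at $\kappa=S$ takes at least $2^L-1$ values, where $L\ge(k+1)^M/(kM+1)$.*

**Proof** For the first part, $\mathcal E_n$ is a summary by Proposition 2. Its rankings take values among $-\infty$, $0$, $1$ and the $2k$ signed weights. So $\mathcal E_n$ is a subset of a fixed set with $N(2k+3)^N$ members.

For the second part, take states $\mathit{wait}_y$, $\mathit{fire}_y$ and $\mathit{done}_y$ for $0\le y\le M$. Define

$$A(\mathit{wait}_y)=\{\mathit{wait}_y,\mathit{fire}_y\},\qquad A(\mathit{fire}_y)=A(\mathit{done}_y)=\{\mathit{done}_y\}.$$

Any spare states are fixed by $A$ and lie in none of the non-null observations below. Let $c_1>\cdots>c_k$ be the weights, and put $c_{k+1}=0$.

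The vectors in $\{1,\ldots,k+1\}^M$ have $kM+1$ possible coordinate sums. Choose a largest set $\mathcal Z$ of vectors with a common sum, and put $L=|\mathcal Z|$. Then $L$ meets the stated bound, and distinct members of $\mathcal Z$ are incomparable coordinatewise.

Divide the positions into consecutive finite blocks, each containing a marked position of every weight. In each block, the first action is $A$ and the others are null. Unmarked positions carry null observations.

For a non-empty $\mathcal X\subseteq\mathcal Z$, list its members as $x^1,\ldots,x^L$, with repetitions if needed. Let $U_{\mathcal X}$ consist of the first $L$ blocks, where the observation of weight $c_j$ in block $l$ is

$$\{\mathit{fire}_0\}\cup\{\mathit{fire}_y\mid y\ge1,\ x^l_y\ne j\}.$$

For $z\in\mathcal Z$, let $V_z$ be the next block, with the observation $\{\mathit{done}_y\mid y\ge1,\ z_y=j\}$ at weight $c_j$.

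We determine when $\mathit{done}_0\in S\circ(U_{\mathcal X}\cdot V_z)$. For $l\le L$, let $\rho^l$ be the unique run that is in $\mathit{fire}_0$ during block $l$. It ends in $\mathit{done}_0$, and the marked observations it satisfies are those of block $l$. Any other run ending in $\mathit{done}_0$ satisfies no marked observation, and so is beaten by $\rho^1$.

A run that is in no firing state during block $l$ has margin $-c_1$ over $\rho^l$. For $y\ge1$, the run that is in $\mathit{fire}_y$ during that block has margin

$$(-c_{x^l_y})\oplus c_{z_y},$$

which is positive exactly when $z_y<x^l_y$. Hence $\rho^l$ is unbeaten exactly when $x^l\le z$ coordinatewise, that is, when $x^l=z$. We conclude that

$$\mathit{done}_0\in S\circ(U_{\mathcal X}\cdot V_z)\iff z\in\mathcal X.$$

The $2^L-1$ views $U_{\mathcal X}$ have equal length, so their summaries must all differ. $\square$

Since $L\ge(k+1)^{M-1}/M$, the worst-case memory is $(k+1)^{\Theta(N)}$ bits as $N$ grows, with constants independent of $k$. A binary relation on $S$ holds only $N^2$ bits. For large $N$, no such relation can therefore serve in general, even when all observations are equally reliable. For deterministic actions, by contrast, $\mathcal E_n$ has at most $N$ members.

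### 5.4 Independence of the Postulates

E1–E3 are familiar from revision and from (1). Each of the remaining postulates is needed.

**Proposition 6** *For each of E4–E9, there is a transition system and an operator that violates that postulate and satisfies the other eight.*

**Proof** Fix faithful rankings. For E4–E8, let $\lambda$ be the only action, so that E9 is vacuous. In each example E1–E3 are immediate.

*E4.* Ignore empty observations. If the others have a non-empty intersection $\gamma$, return $\min(\gamma,\le_\kappa)$, and otherwise return $S$. E6–E8 are clear. For E5, the only non-trivial case is that $W\cap(X\cup Y)$ has some non-empty observations, and that these have a non-empty intersection $\gamma$. A minimal element of $\gamma$ lies in $X$, say. Then $W\cap X$ returns a subset of $\min(\gamma,\le_\kappa)$. E4 fails because a third state $u$ is returned for $\langle\{s\},\{t\}\rangle$ but not for $\langle\{s\},\emptyset\rangle$.

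*E5.* Start from belief evolution with equal weights. Remove each $s\notin\alpha_1$ for which some $t,u\in\alpha_1$ have $\mathrm{Sat}(s)\subseteq\mathrm{Sat}(t)\cup\mathrm{Sat}(u)$. The result is non-empty, because some repair contains position 1 when $\alpha_1\neq\emptyset$. E4 holds since reducing the other states' sets creates no new reason to remove $s$. For E6, discard a duplicate at a position other than 1. Nothing is removed in the views of E7 and E8. E5 fails at $s$ for $W=\langle\{t,u\},\{s,t\},\{s,u\}\rangle$, $X=\{s,t\}$ and $Y=\{s,u\}$.

*E6.* In Definition 2, take as repairs the consistent sets of largest cardinality. Property (M) persists, which gives E4 and E5. The views in E7 and E8 behave as with equal weights. E6 fails for $\langle\{s\},\{s\},\{t\}\rangle$.

*E7.* Redefine $K\succ J$ to hold when $K\supsetneq J$, or when $1\in K\setminus J$ and $J\setminus K=\{2\}$. This is contained in the original relation for decreasing weights, so repairs exist. Property (M) and E8 hold. For E6, discard position 2 if it is one of the duplicates, and otherwise discard one different from 1. This changes no comparison between states. E7 fails because $\langle1:s,\,2:t,\,3:u\rangle$ returns $\{s,u\}$, whereas $\langle2:t,\,3:u\rangle$ returns $\{t,u\}$.

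*E8.* Use increasing weights for $\kappa=S$ and decreasing weights for all other $\kappa$. Each of E1–E7 involves only one $\kappa$.

*E9.* Add an action that sends every state to one fixed state, and apply belief evolution as if that action were null. $\square$

## 6. Comparison with Related Work

### 6.1 Actions and Histories

The closest result is Hunter and Delgrande's (2011) theorem. The repairs, their skeptical combination and the idea of shifting all come from that paper. Later work enlarged the semantics. Hunter (2014) carries plausibility through nondeterministic actions. Hunter and Delgrande (2015) use numerical rankings for uncertain actions and observations, and Claßen and Delgrande (2021) treat nondeterminism and fallible sensors in the situation calculus. These approaches take plausibility information as given. To our knowledge, Theorem 1 is the first axiomatic characterization of belief evolution with several observations and an arbitrary reliability ordering on positions.

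Evaluating beliefs on runs is standard (Friedman & Halpern, 1999). Berger, Lehmann and Schlechta (1999) characterize the final beliefs that arise from arbitrary rankings of histories, under the explicit assumption that observations are reliable. Boutilier, Friedman and Halpern (1998) give a characterization for a ranked model of noisy observations in a static world. These theorems concern different classes of operators from ours.

### 6.2 Iterated Revision and Merging

Under recency and without actions, belief evolution is iterated lexicographic revision, whose axiomatics are known (Nayak, 1994; Konieczny & Pino Pérez, 2000). The costs in Proposition 5 encode that construction. Van Benthem and Dégremont (2010) characterize the temporal models generated by a related priority update, through conditions on their plausibility relations.

The relation $\succ$ is the one behind Brewka's (1989) preferred subtheories, also called the discrimin ordering. Delgrande, Dubois and Lang (2006) propose postulates for prioritized merging in a static world, with reliability supplied as input. Dubois, Fargier and Bonnefon (2008) axiomatize related comparisons of sets by their most important members, taking the comparison relation as primitive.

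Step 1 of Proposition 4 adapts Sen's (1971) characterization of binary choice, and E5 is a form of his expansion condition. The counting in Theorem 2 is in the style of the doubly exponential lower bound for simulating alternating automata (Chandra, Kozen, & Stockmeyer, 1981).

## 7. Discussion

We have characterized skeptical belief evolution for any number of conflicting observations and for nondeterministic actions, using postulates on final beliefs alone. An operator that satisfies them is fixed by very simple behaviour. Its responses to one observation determine the faithful rankings, and its responses to two rival reports determine the reliability ordering. Nevertheless, following that operator through a long history can require memory exponential in the number of states.

Two restrictions remain. Reliability belongs to positions, so the theorem does not characterize operators for which the reliability of an observation changes with its content. In addition, the outcomes of a nondeterministic action have no plausibility ranking of their own. Removing either restriction would require different postulates.
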